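\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Dimension-free bounds for almost stochastic dominance between normal vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

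\begin{document}
\maketitle

\begin{abstract}
Multivariate normal distributions with different covariance matrices are never
comparable in the usual stochastic order. We ask how large the advantage in mean
must be for almost stochastic dominance with parameter $\gamma$ to hold in every
choice of units. We give a necessary and a sufficient condition in terms of
Frobenius and operator norms of submatrices of the covariance difference. If the
sum of the two covariance matrices has bounded condition number, they determine
the required advantage up to a factor of order $(\log\log(1/\gamma))^{3/2}$ as
$\gamma\to0$, uniformly in the dimension. For small $\gamma$, jointly normal
couplings can be far from optimal, and comparing linear combinations is not
enough. For example, there are normal vectors in $\R^d$ with unit variances for
which a constant advantage per coordinate allows a coupling that is ordered with
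probability at least $1-e^{-\sqrt d}$, whereas jointly normal couplings need an
advantage of order at least $d^{1/4}$. The main tool is a new inequality for the
expected Hessian of an increasing function in Gaussian space.

\medskip\noindent
{\bf Keywords:} almost stochastic dominance, optimal transport, multivariate
normal distribution, coupling, Hermite coefficients
\end{abstract}

\section{Introduction}

A random vector $Y$ dominates $X$ in the usual stochastic order if
$\E[u(X)]\le\E[u(Y)]$ for every bounded increasing utility $u$. By
\cite{strassen}, this means that $X$ and $Y$ can be coupled so that $X\le Y$ in
every coordinate. In the most common multivariate model,
\begin{equation}\label{eq:model}
X\sim\N(\mu,A),\qquad Y\sim\N(\mu+\Delta,B),
\end{equation}
the order holds only if $\Delta\ge0$ and $A=B$; see \cite{muller2001}. No
advantage in mean can make up for a change in a single correlation.

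Almost stochastic dominance, introduced by \cite{leshno} and studied for random
vectors by \cite{mstw}, allows such a compensation. It admits only utilities whose
partial derivatives each vary by a factor of at most $1/\gamma$. \cite{mw}, and
independently \cite{light}, showed that the best possible $\gamma$ is obtained from
the optimal transport problem with cost $\sum_i(x_i-y_i)_+$. The normal model is one
of the motivating examples of \cite{mw}, who compute the parameter numerically for a
discretized bivariate pair. This leads to the following question. \emph{How large
must $\Delta$ be to compensate for a given change $H=B-A$ of the covariance matrix?}

The available tools do not answer it. If the correlation matrices agree, the
transport problem splits into univariate ones \citep{cuesta}; the explicit formula
in \citet[Example 2.10]{light} is of this kind. The sufficient conditions of
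\cite{mstw} use only the marginals, so they do not see whether the correlations
differ a little or a lot. Two further approaches suggest themselves. For a
sufficient condition one may use jointly normal couplings, which are optimal for
the quadratic cost \citep{gelbrich}. For a necessary condition one may compare the
portfolios $\ip wX$ and $\ip wY$ for $w\ge0$. We will see that both can miss the
answer by a power of the dimension.

Our goal is a criterion in which the dimension does not appear. We require dominance
in every choice of units for the coordinates, and we put $p=2+\log(1/\gamma)$.
Suppose for the moment that $\gamma\le1/2$, that $\Delta$ has positive entries, and
that the eigenvalues of $A+B$ lie between two positive constants. Consider the
condition
\begin{equation}\label{eq:intro}
\sqrt{p\wedge\log\frac{e|\Delta_S|}{|\Delta_T|}}\;\|H_{S,T}\|_F
+\sqrt p\;\|H_{S,S}\|\ \lesssim\ |\Delta_S|
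\qquad\text{for all }\emptyset\ne T\subseteq S\subseteq\{1,\dots,d\},
\end{equation}
where $H_{S,T}$ is the submatrix with rows $S$ and columns $T$, and the norms are
the Frobenius, operator and Euclidean norms. We prove that \eqref{eq:intro} is
necessary for dominance. It is also sufficient once the first term is multiplied by
$(\log p)^{3/2}$ and the constant is adjusted. Section \ref{sec:cor} gives a version
for fixed units, the setting of \cite{mw}.

For $T=S$, the factor $\sqrt p$ in \eqref{eq:intro} multiplies only the operator
norm. A jointly normal coupling has to pay this factor on the Frobenius norm as
well. As a result, normal vectors in high dimension can be much closer to
stochastic dominance than their normal couplings suggest. The effect resembles the
gain over random colourings in the theorem of \cite{spencer}.

Sufficiency rests on a bound for the expected Hessian of an increasing function in
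terms of its expected gradient. Inequalities between these two levels of the Fourier
or Hermite expansion go back to \cite{talagrand}; see \cite{kms} and \cite{eldan} for
Gaussian space. Estimating each row of the Hessian separately, by the level-one
inequality, loses $\sqrt p$ in every row. We use Brownian martingales as in
\cite{eldan}, see also \cite{eg}, but we compare the rows with one another and
exploit the symmetry of the Hessian. This reduces the problem to a resolvent
estimate for the graph with edge weights $H_{ij}^2$. For necessity we combine the
five gradients inequality of \cite{dmsv}, in the directional form of \cite{dmr}, with
a bound on mutual information.

Two gaps remain between our conditions. One is the square root of the condition
number of $A+B$, so strongly correlated coordinates are not treated sharply. The
other is the factor $(\log p)^{3/2}$. We remove it when $H$ is evenly spread, but we
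do not know whether it can be removed in general. The universal constants have not
been optimized.

\subsection{Structure}

Section 2 introduces the orders and their description by couplings. Section 3
states the main results and two corollaries. Section 4 discusses two examples, and
Section 5 contains the proofs.

\subsection{Notation}

We write $[d]=\{1,\dots,d\}$, $|x|$ for the Euclidean norm, $e_j$ for the unit
vectors and $\one=(1,\dots,1)$. For matrices, $\|M\|$ is the operator norm,
$\|M\|_F$ the Frobenius norm and $\ip M{M'}=\tr(M^\top M')$, while $\preceq$ is the
positive semidefinite order. Subvectors and submatrices are denoted by $x_S$,
$M_{S,T}$ and $M_S:=M_{S,S}$. For real numbers, $x\wedge y$ is the minimum,
$x_+=\max(x,0)$ and $x_-=(-x)_+$. The $L^q$-norm of a random variable is
$\|\cdot\|_q$, and $\xi$ is a standard normal variable. The letters $c,C$ denote
positive universal constants that may change from line to line.

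\section{Preliminaries}

In this section $X,Y$ are integrable random vectors in $\R^d$,
$\Delta=\E[Y]-\E[X]$ and $\gamma\in(0,1)$. A coupling of their laws is again denoted
by $(X,Y)$.

\subsection{Almost stochastic dominance and optimal transport}

\begin{definition}
For $w\in(0,\infty)^d$ let $\mathcal U_{\gamma,w}$ consist of all $u\in C^1(\R^d)$
with $\gamma w_i\le\partial_iu\le w_i$ for every $i$. We write $X\le_{\gamma,w}Y$ if
$\E[u(X)]\le\E[u(Y)]$ for all $u\in\mathcal U_{\gamma,w}$. We write $X\le_\gamma Y$
if this holds for $w=\one$, and $X\le^\circ_\gamma Y$ if it holds for every $w$.
\end{definition}

The classes $\mathcal U_{\gamma,w}$ are those of \cite{mstw}. The vector $w$ fixes
the units in which the coordinates are measured, so $\le^\circ_\gamma$ means
$\le_\gamma$ in every choice of units. Put
\[
\OT_w(X,Y):=\min\sum_{i=1}^dw_i\,\E[(X_i-Y_i)_+],
\]
the minimum being over all couplings. The next result is Theorem 3.8 of \cite{mw},
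applied after rescaling the coordinates; see also \citet[Corollary 2.9]{light}.

\begin{prop}\label{prop:mw}
$X\le_{\gamma,w}Y$ holds if and only if $(1-\gamma)\OT_w(X,Y)\le\gamma\ip w\Delta$.
\end{prop}

\subsection{One coupling for all units}

\begin{prop}\label{prop:coupling}
$X\le^\circ_\gamma Y$ holds if and only if there is a coupling with
\begin{equation}\label{eq:coupling}
\E[(X_i-Y_i)_+]\le\frac{\gamma}{1-\gamma}\,\Delta_i\qquad\text{for all }i\in[d].
\end{equation}
In this case the coupling can be found in any convex, weakly closed set $\Pi$ of
couplings over which the infimum of $\sum_iw_i\E[(X_i-Y_i)_+]$ equals $\OT_w(X,Y)$
for every $w\in(0,\infty)^d$.
\end{prop}

\begin{proof}
By Proposition \ref{prop:mw}, \eqref{eq:coupling} implies $X\le^\circ_\gamma Y$.
Conversely, let $b=\gamma\Delta/(1-\gamma)$. The vectors $(\E[(X_i-Y_i)_+])_i$
arising from $\Pi$ form a convex set, which is compact by tightness and uniform
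integrability. If it does not meet $b-[0,\infty)^d$, then some $w\ge0$ separates the
two sets strictly, and by compactness we may perturb $w$ to have positive entries.
Then $\OT_w(X,Y)>\ip wb$, so $X\le_{\gamma,w}Y$ fails.
\end{proof}

\section{A criterion for normal vectors}

From now on $X,Y$ are given by \eqref{eq:model}. We put $H=B-A$ and fix
$0<\sigma\le\tau$ with
\begin{equation}\label{eq:spectrum}
\sigma^2I\preceq A+B\preceq\tau^2I .
\end{equation}
The necessary conditions use only the upper bound and the sufficient conditions only
the lower bound. As $\le^\circ_\gamma$ does not depend on units, for this order the
coordinates may first be rescaled to make $\tau/\sigma$ small.

\begin{definition}
For a symmetric matrix $H$, a vector $a\in(0,\infty)^d$ and $p\ge2$ let
\begin{gather*}
\alpha_p(H,a):=\max_{\emptyset\ne T\subseteq S\subseteq[d]}
\sqrt{p\wedge\log\frac{e|a_S|}{|a_T|}}\;\frac{\|H_{S,T}\|_F}{|a_S|},\\
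\beta(H,a):=\max_{\emptyset\ne S\subseteq[d]}\frac{\|H_S\|}{|a_S|},
\qquad
\kappa(H,a):=\max_{i,j}\frac{|a|\,|H_{ij}|}{a_ia_j},\\
\Gamma_p(H,a):=\min\big\{(\log p)^{3/2}\alpha_p(H,a),\,\kappa(H,a)\big\}
+\sqrt p\,\beta(H,a).
\end{gather*}
\end{definition}

These quantities are positively homogeneous of degree $1$ in $H$ and of degree $-1$
in $a$. Both $\alpha_p$ and $\Gamma_p$ are nondecreasing in $p$, and
\begin{equation}\label{eq:doubling}
\alpha_{2p}\le\sqrt2\,\alpha_p,\qquad\Gamma_{2p}\le4\,\Gamma_p .
\end{equation}
Taking $T=S$ for the lower bound, and using $x^2\log(e/x)\le1$ on $(0,1]$ for the
upper bound, we also have
\begin{equation}\label{eq:alpha}
\max_{S\ne\emptyset}\frac{\|H_S\|_F}{|a_S|}\le\alpha_p(H,a)\le\max_j\frac{|He_j|}{a_j}.
\end{equation}

\subsection{Main results}

The first two theorems give the necessary and the sufficient condition. In both,
$\Delta\in(0,\infty)^d$, $\gamma\in(0,1)$ and $p=2+\log(1/\gamma)$.

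\begin{theorem}\label{thm:nec}
Assume \eqref{eq:model} and \eqref{eq:spectrum}. If $X\le^\circ_\gamma Y$, then
\[
(1-\gamma)\big(\alpha_p(H,\Delta)+\sqrt p\,\beta(H,\Delta)\big)\le C\tau .
\]
\end{theorem}

\begin{theorem}\label{thm:suf}
Assume \eqref{eq:model} and \eqref{eq:spectrum}. If
$(1-\gamma)\,\Gamma_p(H,\Delta)\le c\sigma$, then $X\le^\circ_\gamma Y$.
\end{theorem}

Thus the infimum $t^*$ of all $t>0$ with $\N(0,A)\le^\circ_\gamma\N(t\Delta,B)$
satisfies
\[
c\,\frac{1-\gamma}{\tau}\big(\alpha_p+\sqrt p\,\beta\big)\ \le\ t^*\ \le\
C\,\frac{1-\gamma}{\sigma}\big((\log p)^{3/2}\alpha_p+\sqrt p\,\beta\big).
\]
The theorems determine $t^*$ up to a factor $C\tau/\sigma$ in two cases: when
$\sqrt p\,\beta\ge(\log p)^{3/2}\alpha_p$, and when $H$ is evenly spread, in the sense
that $\kappa\le C\alpha_p$.

The third result is the inequality behind Theorem \ref{thm:suf}. We call a function
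\emph{regular} if it is smooth and its derivatives of all positive orders are bounded.

\begin{theorem}\label{thm:hess}
Let $G\sim\N(0,I)$, $p\ge2$ and $a,w\in(0,\infty)^d$. If $f:\R^d\to\R$ is regular and
$e^{-p}w_i\le\partial_if\le w_i$ for all $i$, then every symmetric matrix $H$ satisfies
\[
\big|\ip H{\E[\nabla^2f(G)]}\big|\le C\,\Gamma_p(H,a)\sum_{i=1}^da_i\,\E[\partial_if(G)].
\]
\end{theorem}

For comparison, the level-one inequality applied to each $\partial_if$ gives this
bound with $\sqrt p\,\max_j|He_j|/a_j$ in place of $\Gamma_p(H,a)$.

\begin{remark}\label{rem:normal}
Jointly normal couplings cannot prove Theorem \ref{thm:suf}. Let $X^0,Y^0$ be the
centred vectors. For any coupling,
$\|H_S\|_F^2=\E\ip{Y^0_S-X^0_S}{H_S(X^0_S+Y^0_S)}$, so by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:frob}
\|H_S\|_F^2\le2\,\|A+B\|\sum_{i\in S}\mathrm{Var}(Y_i-X_i).
\end{equation}
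Suppose that a jointly normal coupling satisfies \eqref{eq:coupling} with
$\gamma\le1/8$, and let $k_i^2=\mathrm{Var}(Y_i-X_i)$. Then
$\P(k_i\xi\ge2\Delta_i)\le2\gamma$ by Markov's inequality, so
$k_i\le C\Delta_i/\sqrt p$. Hence $\sqrt p\,\|H_S\|_F\le C\tau|\Delta_S|$ for all $S$.
\end{remark}

\subsection{Fixed units and the usual stochastic order}\label{sec:cor}

Under $\le_\gamma$, losses in some coordinates can be offset by gains in others, and
$\Delta$ may have negative entries. The criterion then applies to a vector $a$ that
exceeds $\Delta$ by a small total amount.

\begin{corollary}\label{cor:fixed}
Assume \eqref{eq:model} and \eqref{eq:spectrum}, where $\Delta\in\R^d$ and
$\delta:=\sum_i\Delta_i>0$. Let $\gamma\in(0,1/2]$ and $p=2+\log(1/\gamma)$.
\begin{enumerate}[label=(\roman*)]
\item If $X\le_\gamma Y$, then there is $a\in(0,\infty)^d$ with
$\sum_i(a_i-\Delta_i)_+\le5\sqrt\gamma\,\delta$ and
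$\alpha_p(H,a)+\sqrt p\,\beta(H,a)\le C\tau$.
\item If there is $a\in(0,\infty)^d$ with $\sum_i(a_i-\Delta_i)_+\le\gamma\delta/2$ and
$\Gamma_p(H,a)\le c\sigma$, then $X\le_\gamma Y$.
\end{enumerate}
\end{corollary}

We also obtain a lower bound for the degree of stochastic dominance of \cite{ks},
which is the largest value of $\P(X\le Y)$ over all couplings.

\begin{corollary}\label{cor:prob}
Assume \eqref{eq:model} and \eqref{eq:spectrum}, where $\Delta\in(0,\infty)^d$. Let
$\varepsilon\in(0,1)$ and $p=2+\log(d/\varepsilon)$. If $\Gamma_p(H,\Delta)\le c\sigma$,
then there is a coupling with $\P(X_i\le Y_i\text{ for all }i)\ge1-\varepsilon$.
\end{corollary}

\section{Examples}

For $n\ge2$ a power of two, let $K_n$ be Sylvester's Hadamard matrix. It is
symmetric, has entries $\pm1$, and $\|K_n\|=\sqrt n$. In both examples $A=I$ and
$\|H\|\le1/2$, so we can take $\sigma^2=3/2$ and $\tau^2=5/2$.

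\subsection{A threshold at constant mean advantage}

Let $H$ be $K_d/(4\sqrt d)$ with the diagonal replaced by zeros, and let
$\Delta=t\one$ with $t>0$. All coordinates of $X$ and $Y$ have variance one. From
$\|H\|_F^2=(d-1)/16$ and $\|H_S\|\le(|S|/\sqrt d)\wedge1\le d^{-1/4}\sqrt{|S|}$ we get
\[
\alpha_p\ge\frac1{6t},\qquad\kappa=\frac1{4t},\qquad\beta\le\frac{d^{-1/4}}t .
\]
By Theorem \ref{thm:nec}, $X\le^\circ_\gamma Y$ requires $\gamma\ge1-Ct$. On the other
hand, once $t$ exceeds a universal constant, Theorem \ref{thm:suf} gives
$X\le^\circ_\gamma Y$ for $\gamma=e^{-\sqrt d}$, and Corollary \ref{cor:prob} gives a
coupling with
\begin{equation}\label{eq:ex}
\P(X\le Y)\ge1-e^{-\sqrt d}.
\end{equation}
So the best parameter falls from above $1/2$ to at most $e^{-\sqrt d}$ while $t$
changes by a bounded factor.

Neither of the two approaches from the introduction finds this threshold. By
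\eqref{eq:frob}, every coupling has a coordinate with $\mathrm{Var}(Y_i-X_i)\ge c$. A
jointly normal coupling therefore satisfies \eqref{eq:ex} only if $t\ge cd^{1/4}$. As
for portfolios, every nonzero $w\ge0$ has
$|\ip w{Hw}|\le(\ip w\one^2/\sqrt d)\wedge|w|^2\le d^{-1/4}\ip w\one|w|$. Hence the
standard deviations of $\ip wX$ and $\ip wY$ differ by at most $d^{-1/4}\ip w\one$,
while their means differ by $t\ip w\one$. For fixed $\gamma$, all portfolios are thus
ordered already for $t$ of order $d^{-1/4}$.

\subsection{Rectangular submatrices are needed}

Let $d=2n$ and
\[
H=\frac1{2\sqrt n}\begin{pmatrix}0&K_n\\K_n&0\end{pmatrix},\qquad
\Delta_i=\begin{cases}t,&i\le n,\\ tn^{-1/4},&i>n.\end{cases}
\]
If $S$ has $k$ elements in the first half and $l$ in the second, then
$\|H_S\|_F^2\le k$, $\|H_S\|^2\le\sqrt{kl/n}$ and
$|\Delta_S|^2\ge t^2\max\{k,\sqrt{kl}\,n^{-1/4}\}$. For $\gamma=1/n$ it follows that
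$\|H_S\|_F+\sqrt p\,\|H_S\|\le C|\Delta_S|/t$, so the principal submatrices ask only for
a constant $t$. But $S=[d]$ and $T=\{n+1,\dots,2n\}$ give $\alpha_p\ge c\sqrt{\log n}/t$.
By Theorem \ref{thm:nec}, $X\le^\circ_\gamma Y$ requires $t\ge c\sqrt{\log n}$.

\section{Proofs of main results}

\subsection{Proof of Theorem \ref{thm:nec}}

Condition \eqref{eq:coupling} controls only first moments of $Y-X$. The first lemma
shows that third moments can be controlled at no cost. Inequality \eqref{eq:five} in
its proof is the directional five gradients inequality, and we reproduce the argument
of \cite{dmr} for it.

\begin{lemma}\label{lem:third}
Let $X\sim\N(0,I)$ and $Y\sim\N(\Delta,B)$, where $\Delta\ge0$, $B=I+H$ and
$\|H\|\le1/2$. Let $\Pi$ be the set of couplings for which $V=Y-X$ satisfies
$\|V_j\|_3\le\Delta_j+2|He_j|$ for all $j$. Then $\Pi$ has the properties required in
Proposition \ref{prop:coupling}.
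\end{lemma}

\begin{proof}
Since $\E[|V_j|^3]$ is linear and lower semicontinuous in the coupling, $\Pi$ is convex
and weakly closed. Fix $w\in(0,\infty)^d$ and $\eta>0$, and take a coupling that is
optimal for the cost $\ell(y-x)$, where
$\ell(v)=\frac12\sum_jw_j(v_j^2+\eta^2)^{1/2}$. As $x_-=(|x|-x)/2$ and $\E[V]$ is fixed,
this coupling is optimal for $\OT_w$ up to an error $\eta\sum_jw_j$. It therefore
suffices to show that it belongs to $\Pi$.

The cost is Lipschitz. By Kantorovich duality \citep[Theorem 5.10]{villani} there are
Lipschitz functions $\varphi,\psi$ with $\psi(y)-\varphi(x)\le\ell(y-x)$ for all $x,y$,
and with equality at $(X,Y)$ almost surely. Both marginals have densities, so
$\nabla\varphi(X)=\nabla\psi(Y)=\nabla\ell(V)$ almost surely.

Fix $j$, and for $t>0$ write $D_t\varphi(x)=(\varphi(x+te_j)-\varphi(x))/t$. Shifting
both $X$ and $Y$ by $\pm te_j$ leaves the cost unchanged. Hence, almost surely,
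\[
D_t\psi(Y)\le D_t\varphi(X),\qquad D_t\psi(Y-te_j)\ge D_t\varphi(X-te_j).
\]
For every bounded, continuous, nondecreasing $g:\R\to\R$ we obtain
\[
\E\big[g(D_t\psi(Y))-g(D_t\psi(Y-te_j))\big]
\le\E\big[g(D_t\varphi(X))-g(D_t\varphi(X-te_j))\big].
\]
Move the shifts onto the normal densities, divide by $t$ and let $t\to0$. The
difference quotients of the densities converge in $L^1$, so
\begin{equation}\label{eq:five}
\E\big[g(\partial_j\ell(V))\,(B^{-1}(Y-\Delta))_j\big]\le\E\big[g(\partial_j\ell(V))\,X_j\big].
\end{equation}
Now $\partial_j\ell(V)$ is a continuous, strictly increasing function of $V_j$. We can
thus choose $g$ so that $g(\partial_j\ell(V))$ is $V_j|V_j|$ truncated at $\pm n$, and
let $n\to\infty$. With $\zeta=HB^{-1}(Y-\Delta)$ we have
$B^{-1}(Y-\Delta)-X=V-\Delta-\zeta$. Therefore
\[
\E[|V_j|^3]\le\E\big[V_j|V_j|(\Delta_j+\zeta_j)\big]\le\|V_j\|_3^2\,(\Delta_j+\|\zeta_j\|_3).
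\]
Finally, $\zeta_j$ is centred normal with variance $(HB^{-1}H)_{jj}\le2|He_j|^2$, which
gives $\|\zeta_j\|_3\le2|He_j|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
The order $\le^\circ_\gamma$ is preserved if we add an independent
$\N(-\mu,2\tau^2I-A)$ vector to both sides and divide by $\sqrt2\tau$. This divides
$\alpha_p$ and $\beta$ by $\sqrt2\tau$ and puts us in the setting of Lemma
\ref{lem:third}. Let $a=\Delta/(1-\gamma)$. By Proposition \ref{prop:coupling} the order
passes to subvectors, so it is enough to treat $S=[d]$, that is, to prove
\begin{equation}\label{eq:goal}
\sqrt p\,\|H\|\le C|a|,\qquad
\Big(p\wedge\log\frac{e|a|}{|a_T|}\Big)\|H_{[d],T}\|_F^2\le C|a|^2
\quad\text{for }T\ne\emptyset.
\end{equation}
By Proposition \ref{prop:coupling} and Lemma \ref{lem:third} there is a coupling such that
\[
\E[(V_j)_-]\le\gamma a_j,\qquad\E[|V_j|]\le2a_j,\qquad\|V_j\|_3\le a_j+2|He_j|
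\]
for all $j$. We also need a tail estimate. Note that
$\E[(b+k\xi)_-]\ge b\,\P(\xi\ge2b/k)$ for $b,k>0$, and that $\gamma=e^{2-p}$. Hence there
is a universal $r_0\ge2$ such that
\begin{equation}\label{eq:tail}
\E[(b+k\xi)_-]\ge(\gamma+e^{-r/8})\,b
\qquad\text{if }r_0\le r\le p\text{ and }k\ge8b/\sqrt r.
\end{equation}

\emph{Step 1: principal submatrices.} From $\E[V_j^2]^2\le\E[|V_j|]\,\E[|V_j|^3]$ and
H\"older's inequality for sums,
\[
\E[|V_T|^2]\le\sqrt2\,|a_T|^{1/2}\big(|a|+2\|H\|_F\big)^{3/2}.
\]
By \eqref{eq:frob} we have $\|H\|_F^2\le5\,\E[|V|^2]$. Together these force
$\|H\|_F\le C|a|$. The same argument applies to subvectors. Thus, for all $S,T$,
\begin{equation}\label{eq:step1}
\|H_S\|_F\le C|a_S|,\qquad\E[|V_T|^2]\le C|a_T|^{1/2}|a|^{3/2}.
\end{equation}

\emph{Step 2: the operator norm.} By \eqref{eq:step1} we may assume $p\ge r_0$. Write
$Q(w)=\ip w{Hw}$, and let $w\ge0$ with $|w|=1$. Since $\ip w\Delta\le\ip wa\le|a|$,
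\[
\E\big[(|a|+\ip w{Y-\Delta}-\ip wX)_-\big]\le\E[\ip wV_-]\le\gamma|a|.
\]
On the real line, the quantile coupling minimizes the expectation of a convex function
of the difference \citep{css}. Hence $\E[(|a|+k\xi)_-]\le\gamma|a|$ for
$k=|\sqrt{1+Q(w)}-1|\ge|Q(w)|/3$. By \eqref{eq:tail} with $r=p$ we get
$|Q(w)|\le24|a|/\sqrt p$. For arbitrary $w$ we have
$Q(w)=2Q(w_+)+2Q(w_-)-Q(w_++w_-)$, and the first bound in \eqref{eq:goal} follows.

\emph{Step 3: rectangular submatrices.} Let $r=p\wedge\log(e|a|/|a_T|)$. By
\eqref{eq:step1} we may assume $r\ge r_0$, and we have
\begin{equation}\label{eq:VT}
|a_T|\le e^{1-r}|a|,\qquad\E[|V_T|^2]\le Ce^{-r/2}|a|^2.
\end{equation}
Let $G\sim\N(0,I)$ in $\R^T$ be independent of $(X,Y)$. Put $Z=Y_T+G$ and
$\chi_i=\E[X_i\mid Z]$. We claim that the mutual information of $X_{T^c}$ and $Z$ satisfies
\begin{equation}\label{eq:info}
\tfrac12\sum_{i\notin T}\E[\chi_i^2]\le I(X_{T^c};Z)\le\tfrac12\E[|V_T|^2].
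\end{equation}
The first inequality holds because a law with mean $m$ has relative entropy at least
$|m|^2/2$ with respect to $\N(0,I)$. For the second, $I(X_{T^c};Z)$ is at most the
expected relative entropy of $\mathrm{Law}(Z\mid X_{T^c})$ with respect to any fixed law.
We choose $\mathrm{Law}(X_T+G)$, which equals $\mathrm{Law}(X_T+G\mid X_{T^c})$. The two
conditional laws are mixtures of $\N(Y_T,I)$ and of $\N(X_T,I)$ with the same mixing
measure. Joint convexity of relative entropy now gives the claim.

For $i\notin T$, the variable $\E[Y_i\mid Z]$ is normal with mean $\Delta_i$ and variance
\[
k_i^2=H_{\{i\},T}(B_T+I)^{-1}H_{T,\{i\}}\ge\tfrac25\sum_{j\in T}H_{ij}^2.
\]
Jensen's inequality and $\Delta_i\le a_i$ yield
\[
\gamma a_i\ge\E\big[(\E[V_i\mid Z])_-\big]\ge\E[(a_i+k_i\xi)_-]-\|\chi_i\|_2.
\]
Let $T'=\{i\notin T:k_i\ge8a_i/\sqrt r\}$. By \eqref{eq:tail},
$\|\chi_i\|_2\ge e^{-r/8}a_i$ for $i\in T'$. So $|a_{T'}|^2\le Ce^{-r/4}|a|^2$ by
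\eqref{eq:VT} and \eqref{eq:info}. Applying \eqref{eq:step1} to $T\cup T'$, we conclude that
\[
\|H_{[d],T}\|_F^2\le\|H_{T\cup T'}\|_F^2+\frac52\sum_{i\notin T\cup T'}k_i^2
\le Ce^{-r/4}|a|^2+\frac{160}r|a|^2\le\frac Cr|a|^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:suf}}

We deduce the result from Theorem \ref{thm:hess}, which is proved in the next subsection.

\begin{proof}[Proof of Theorem \ref{thm:suf}]
Let $u\in\mathcal U_{\gamma,w}$. By mollification we may assume that $u$ is regular.
Take independent $X^0\sim\N(0,A)$ and $Y^0\sim\N(0,B)$, and for $\theta\in[0,\pi/2]$ put
\[
Z_\theta=\mu+\tfrac{2\theta}\pi\Delta+\cos\theta\,X^0+\sin\theta\,Y^0.
\]
Gaussian integration by parts gives
\begin{equation}\label{eq:interp}
\frac d{d\theta}\E[u(Z_\theta)]=\frac2\pi\sum_i\Delta_i\E[\partial_iu(Z_\theta)]
+\sin\theta\cos\theta\,\ip H{\E[\nabla^2u(Z_\theta)]}.
\end{equation}
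The function $\tilde u(x)=u(x)-(2\gamma-1)_+\ip wx$ has the same Hessian as $u$. It
equals $u$ if $\gamma\le1/2$, and otherwise
$(1-\gamma)w_i\le\partial_i\tilde u\le2(1-\gamma)w_i$. In both cases
$\partial_i\tilde u$ is positive, varies by a factor of at most $e^p$, and satisfies
$\partial_i\tilde u\le4(1-\gamma)\partial_iu$.

Let $0<\theta<\pi/2$ and $s=\sigma\sin\theta\cos\theta$. The covariance matrix of
$Z_\theta$ is at least $\sin^2\theta\cos^2\theta\,(A+B)\succeq s^2I$. So $Z_\theta$ has
the law of $Z'+sG$ with $G\sim\N(0,I)$ independent of $Z'$. Apply Theorem
\ref{thm:hess} to $f(x)=\tilde u(Z'+sx)$, conditionally on $Z'$. This gives
\[
\sin\theta\cos\theta\,\big|\ip H{\E[\nabla^2u(Z_\theta)]}\big|
\le\frac{C(1-\gamma)\Gamma_p(H,\Delta)}\sigma\sum_i\Delta_i\E[\partial_iu(Z_\theta)].
\]
If the constant $c$ in the theorem is small enough, then \eqref{eq:interp} is
nonnegative, and hence $\E[u(X)]\le\E[u(Y)]$.
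\end{proof}

\subsection{Proof of Theorem \ref{thm:hess}}

Along a Brownian path we will write the $i$th row of the Hessian as the $i$th partial
derivative times a vector $m_i$. The vectors $m_i$ can have length $\sqrt p$, but on
average they are close to each other as long as the corresponding derivatives,
divided by $a_i$, are comparable. The next lemma is the key step. It shows that $H$
has little correlation with any family of vectors that varies slowly along the graph
with weights $H_{ij}^2$.

\begin{lemma}\label{lem:green}
Let $H$ be a symmetric $n\times n$ matrix and $a\in(0,\infty)^n$. Suppose that
$\|H\|_F\le|a|$ and $\|H_T\|\le\beta|a_T|$ for all $T\subseteq[n]$. Then for
$\varepsilon\in(0,1/2]$ and all vectors $m_i=(m_{ij})_{j}\in\R^n$,
\[
\Big(\sum_{i,j}a_iH_{ij}m_{ij}\Big)^2\le
C\Big(\log^2\frac1\varepsilon+\frac{\beta^2}\varepsilon\Big)|a|^2
\Big(\sum_{i,j}H_{ij}^2|m_i-m_j|^2+\varepsilon\sum_ia_i^2|m_i|^2\Big).
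\]
\end{lemma}

\begin{proof}
Let $(L\phi)_i=\sum_jH_{ij}^2(\phi_i-\phi_j)$ be the graph Laplacian, $D=\diag(a)$ and
$M=D^{-1}LD^{-1}\succeq0$. For the matrix $P=(a_im_{ij})_{i,j}$ we have
\[
\tr\big(P^\top(M+\varepsilon)P\big)
=\frac12\sum_{i,j}H_{ij}^2|m_i-m_j|^2+\varepsilon\sum_ia_i^2|m_i|^2,
\]
and the sum to be estimated is $\ip HP$. By the Cauchy--Schwarz inequality it suffices
to show that
\[
\tr\big(H(M+\varepsilon)^{-1}H\big)
=\tr\big(H(M+1)^{-1}H\big)+\int_\varepsilon^1\|H(M+\lambda)^{-1}\|_F^2\,d\lambda
\]
is at most $C(\log^2(1/\varepsilon)+\beta^2/\varepsilon)|a|^2$. The first term on the
right is at most $\|H\|_F^2\le|a|^2$. So the lemma follows by integration from
\begin{equation}\label{eq:resolvent}
\|\lambda H(M+\lambda)^{-1}\|_F^2\le\big(2\beta^2+4\lambda\log(1+1/\lambda)\big)|a|^2,
\qquad\lambda>0.
\end{equation}

To prove \eqref{eq:resolvent}, let $q^k$ solve
\begin{equation}\label{eq:q}
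Lq^k+\lambda D^2q^k=\lambda e_k .
\end{equation}
The $k$th column of $\lambda(M+\lambda)^{-1}$ is $a_kDq^k$. Hence the left side of
\eqref{eq:resolvent} equals $\sum_ka_k^2|HDq^k|^2$. Evaluating \eqref{eq:q} at a
smallest entry shows $q^k\ge0$, and summing it gives $\sum_ia_i^2q^k_i=1$. As
$q^k_i=q^i_k$, we also have $\sum_ka_k^2q_i^k=1$.

Fix $k$, write $q=q^k$, and split $HDq=y+z$ with
\[
y_j=\sum_iH_{ij}a_i(q_i\wedge q_j),\qquad z_j=\sum_iH_{ij}a_i(q_i-q_j)_+ .
\]
Let $T_t=\{i:q_i>t\}$. Then $y=\int_0^\infty H_{T_t}a_{T_t}\,dt$, where the integrand is
extended by zero outside $T_t$. Therefore
\[
|y|\le\beta\int_0^\infty|a_{T_t}|^2\,dt=\beta .
\]

To bound $z$, label the indices so that $q_1\ge\dots\ge q_n$. Put $\rho_i=a_i^2q_i$, so
that $\sum_i\rho_i=1$, and for $i<j$ let
\[
J_{ij}=H_{ij}^2(q_i-q_j)\ge0,\qquad R_{ij}=\rho_i+\dots+\rho_{j-1}.
\]
Summing the first $l$ coordinates of \eqref{eq:q} gives $\sum_{i\le l<j}J_{ij}\le\lambda$.
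(Such sweeps over the level sets of a resolvent are familiar from graph partitioning;
see \citealp{acl}.) Multiplying by $\rho_l$ and summing over $l$, we get
\[
\sum_{i<j}J_{ij}R_{ij}\le\lambda .
\]
For each fixed $j$ we have $|z_j|\le\sum_{i:i<j}\sqrt{J_{ij}\rho_i}$ and
\[
\sum_{i:i<j}\frac{\rho_i}{R_{ij}+\lambda}\le\int_0^1\frac{dx}{x+\lambda}=\log(1+1/\lambda).
\]
The Cauchy--Schwarz inequality now yields
\[
|z|^2\le\log(1+1/\lambda)\sum_{i<j}J_{ij}(R_{ij}+\lambda)
\le\lambda\log(1+1/\lambda)\Big(1+\sum_{i,j}H_{ij}^2q_i\Big).
\]
The last bound does not depend on the labelling, and
\[
\sum_ka_k^2\Big(1+\sum_{i,j}H_{ij}^2q^k_i\Big)=|a|^2+\|H\|_F^2\le2|a|^2 .
\]
Since $|HDq|^2\le2|y|^2+2|z|^2$, this proves \eqref{eq:resolvent}.
\end{proof}

The rectangular submatrices enter through the second lemma. For $x,y>0$ put
\[
\omega_p(x,y):=(x\wedge y)\,\min\{p,\,1+|\log(x/y)|\}.
\]

\begin{lemma}\label{lem:budget}
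If $\alpha_p(H,a)\le1$, then every $v\in(0,\infty)^d$ satisfies
\[
\sum_{i,j}H_{ij}^2\,\omega_p(v_i,v_j)\le C\log p\sum_ia_i^2v_i .
\]
\end{lemma}

\begin{proof}
Let $S_s=\{i:v_i>s\}$. If $v_i\le v_j$, then
\[
\omega_p(v_i,v_j)\le2\sum_{r=0}^{\lfloor p\rfloor}v_i\,1_{\{v_j\ge e^rv_i\}}
\le2\sum_{r=0}^{\lfloor p\rfloor}\int_0^\infty1_{\{i\in S_s,\ j\in S_{e^rs}\}}\,ds .
\]
So the sum in the lemma is at most $4\sum_r\int_0^\infty\|H_{S_s,S_{e^rs}}\|_F^2\,ds$.
For $T\subseteq S$ and $0\le r\le p$, the assumption gives
\[
\|H_{S,T}\|_F^2\le\frac4{1+r}|a_S|^2+e^{r/2}|a_T|^2 .
\]
Indeed, the first term is an upper bound if $|a_T|^2\le e^{-r/2}|a_S|^2$, and the second
is one otherwise. Since $\int_0^\infty|a_{S_{e^rs}}|^2ds=e^{-r}\sum_ia_i^2v_i$, the claim
follows from $\sum_{r\le p}\big(4/(1+r)+e^{-r/2}\big)\le C\log p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hess}]
Let $W$ be a standard Brownian motion in $\R^d$ and $F(t,x)=\E[f(x+W_{1-t})]$. For
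$t\in[0,1]$ define, with all derivatives taken in $x$,
\[
v_i(t)=\frac{\partial_iF(t,W_t)}{a_i},\qquad
m_i(t)=\nabla\log\partial_iF(t,W_t),\qquad
\Theta(t)=\nabla^2F(t,W_t).
\]
These processes are bounded, $v_i$ and $\Theta$ are martingales, and
\[
dv_i=v_i\ip{m_i}{dW},\qquad\Theta_{ij}=a_iv_im_{ij},\qquad
e^{-p}\le v_i(t)/v_i(0)\le e^p .
\]
Write $\Eb[\,\cdot\,]=\E\int_0^1\cdot\;dt$ and
\[
U=\sum_ia_i^2v_i,\qquad
\mathcal Q=\sum_ia_i^2v_i|m_i|^2,\qquad
\mathcal E=\sum_{i,j}H_{ij}^2(v_i\wedge v_j)|m_i-m_j|^2 .
\]
Then $\Eb[\Theta]=\E[\nabla^2f(G)]$ and $\Eb[U]=U(0)=\sum_ia_i\E[\partial_if(G)]$. It is
thus enough to show that $\Eb|\ip H\Theta|\le C\,\Gamma_p\,U(0)$.

\emph{Step 1: energy bounds.} By It\^o's formula, $v_i\log v_i$ has drift
$\frac12v_i|m_i|^2$. Hence $\Eb[v_i|m_i|^2]=2\E[v_i(1)\log(v_i(1)/v_i(0))]$, and
\begin{equation}\label{eq:Q}
\Eb[\mathcal Q]\le2p\,U(0).
\end{equation}
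Likewise $v_j\log(v_j/v_i)$ has drift $\frac12v_j|m_i-m_j|^2$, so
\[
\Eb\big[v_j|m_i-m_j|^2\big]
=2\,\E\Big[v_j(1)\log\frac{v_j(1)v_i(0)}{v_j(0)v_i(1)}\Big]\le4p\,v_j(0),
\]
and the same holds with $i$ and $j$ exchanged. Next consider
$\Psi(x,y)=(x\wedge y)(2+|\log(x/y)|)$. This function is nonnegative and $C^2$ on
$(0,\infty)^2$, including the diagonal, with
\[
x^2\Psi_{xx}=y^2\Psi_{yy}=-xy\,\Psi_{xy}=-(x\wedge y).
\]
So $\Psi(v_i,v_j)$ has drift $-\frac12(v_i\wedge v_j)|m_i-m_j|^2$, and
$\Eb[(v_i\wedge v_j)|m_i-m_j|^2]$ is at most $2\Psi(v_i(0),v_j(0))$. Combining these
estimates,
\begin{equation}\label{eq:pair}
\Eb\big[(v_i\wedge v_j)|m_i-m_j|^2\big]\le4\,\omega_p(v_i(0),v_j(0)).
\end{equation}

\emph{Step 2: reduction to level sets.} Fix a time and a sample point, and let
$S_s=\{i:v_i>s\}$. We have
\[
v_iv_j=\int_0^{v_i\wedge v_j}\big[(v_j-s)+(v_i-s)\big]\,ds .
\]
Multiply by $H_{ij}\Theta_{ij}/(v_iv_j)$ and sum over $i,j$. Because $H$ and $\Theta$
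are symmetric, the two terms of the integrand contribute equally. Thus
\begin{equation}\label{eq:layer}
\ip H\Theta=2\int_0^\infty\sum_{i,j\in S_s}a_iH_{ij}m^s_{ij}\,ds,
\qquad m_i^s:=\big((1-s/v_j)\,m_{ij}\big)_{j\in S_s}.
\end{equation}
The map $m_i\mapsto m_i^s$ is a linear contraction that does not depend on $i$. Hence
$|m_i^s|\le|m_i|$ and $|m_i^s-m_j^s|\le|m_i-m_j|$.

\emph{Step 3: the bound with $\alpha_p$.} By homogeneity we may assume $\alpha_p(H,a)=1$.
By \eqref{eq:alpha}, Lemma \ref{lem:green} then applies to $H_{S_s}$ and $a_{S_s}$, with
$\beta=\beta(H,a)$. We choose $\varepsilon=(\log p)/p$, so that $\varepsilon\le1/2$ and
$\log(1/\varepsilon)\le2\log p$. Inserting the lemma into \eqref{eq:layer} and using the
Cauchy--Schwarz inequality in $s$, we find
\[
\ip H\Theta^2\le C\Big(\log^2p+\frac{p\beta^2}{\log p}\Big)\,U\,(\mathcal E+\varepsilon\mathcal Q).
\]
By \eqref{eq:Q}, \eqref{eq:pair} and Lemma \ref{lem:budget} we have
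$\Eb[\mathcal E+\varepsilon\mathcal Q]\le C(\log p)\,U(0)$. The Cauchy--Schwarz inequality
for $\Eb$ gives
\[
\Eb|\ip H\Theta|\le C\big(\log^3p+p\beta^2\big)^{1/2}\,U(0).
\]

\emph{Step 4: the bound with $\kappa$.} For $S=S_s\ne\emptyset$ let
$\bar m=|a_S|^{-2}\sum_{i\in S}a_i^2m_i^s$. Since $\|H_S\|_F\le\kappa|a_S|^2/|a|$,
\begin{align*}
\Big|\sum_{i,j\in S}a_iH_{ij}m^s_{ij}\Big|
&\le\|H_S\|_F\Big(\sum_{i\in S}a_i^2|m_i^s-\bar m|^2\Big)^{1/2}+\|H_S\|\,|a_S|\,|\bar m|\\
&\le\kappa|a_S|\Big(\sum_{i,j\in S}\frac{a_i^2a_j^2}{|a|^2}|m_i-m_j|^2\Big)^{1/2}
+\beta|a_S|\Big(\sum_{i\in S}a_i^2|m_i|^2\Big)^{1/2}.
\end{align*}
By \eqref{eq:layer} it follows that
$|\ip H\Theta|\le2\sqrt U(\kappa\sqrt{\mathcal E'}+\beta\sqrt{\mathcal Q})$, where
$\mathcal E'$ is defined like $\mathcal E$ with $a_i^2a_j^2/|a|^2$ in place of
$H_{ij}^2$. As $\omega_p(x,y)\le x+y$, \eqref{eq:pair} gives $\Eb[\mathcal E']\le8U(0)$.
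With \eqref{eq:Q} we obtain $\Eb|\ip H\Theta|\le C(\kappa+\sqrt p\,\beta)\,U(0)$. Steps 3
and 4 together prove the theorem.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:fixed} and \ref{cor:prob}}

In each case we apply a theorem with a value of $p$ that differs from the stated one
by a factor of at most two. By \eqref{eq:doubling} this affects only the constants.

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
(i) By Proposition \ref{prop:mw} there is a coupling for which $b_i=\E[(X_i-Y_i)_+]$
satisfies $\sum_ib_i\le2\gamma\delta$. Put $\eta_i=2b_i/\sqrt\gamma+\sqrt\gamma\,\delta/d$
and $a=\Delta+\eta$. Then $\sum_i\eta_i\le5\sqrt\gamma\,\delta$. Since $b_i\ge-\Delta_i$,
we have $a_i>b_i/\sqrt\gamma\ge0$, and so $\E[(X_i-Y_i-\eta_i)_+]\le\sqrt\gamma\,a_i$.
Proposition \ref{prop:coupling} gives $X\le^\circ_{\sqrt\gamma}Y+\eta$. Now apply Theorem
\ref{thm:nec}, noting that $1-\sqrt\gamma\ge1/4$.

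(ii) Theorem \ref{thm:suf} gives $X\le^\circ_{\gamma/3}Y+a-\Delta$. We use the coupling
from Proposition \ref{prop:coupling} and the bound $\sum_ia_i\le5\delta/4$ to get
\[
\OT_{\one}(X,Y)\le\sum_i(a_i-\Delta_i)_++\frac{2\gamma}5\sum_ia_i\le\gamma\delta .
\]
By Proposition \ref{prop:mw}, $X\le_\gamma Y$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:prob}]
Apply Theorem \ref{thm:suf} to $X$ and $Y-\Delta/2$ with $\gamma=\varepsilon/(2d)$.
Proposition \ref{prop:coupling} provides a coupling with
$\E[(X_i-Y_i+\Delta_i/2)_+]\le\gamma\Delta_i$ for all $i$. Markov's inequality gives
$\P(X_i>Y_i)\le2\gamma=\varepsilon/d$, and a union bound completes the proof.
\end{proof}

\end{document}
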